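\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\DL}{{_0\mathcal{D}_x^\alpha}}
\newcommand{\DR}{{_x\mathcal{D}_1^\alpha}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Multiple minimizers and abnormal levels in regular\\
isoperimetric problems with fractional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often the abnormal multiplier is needed in scalar isoperimetric
problems with a Riemann--Liouville derivative of order $0<\alpha<1$.
For every finite $k\ge2$ we construct two $C^k$ constraints that satisfy the
strict Legendre condition. The first has extremals at every level of an
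interval. For the second, all curves of greatest area are strictly abnormal
at a set of levels of Hausdorff dimension $1/2$, which is the largest
possible. In the classical case $\alpha=1$ both sets have dimension at most
$1/k$. The constructions rest on a fractional Sturm--Liouville problem with
smooth coefficients whose first eigenvalue has any prescribed multiplicity.
This disproves a simplicity statement in the literature. If the integrals
start after the lower bound of the derivative, dimension $1/2$ occurs for
local maximizers even with $C^\infty$ data.
\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification 2020:} 49K05, 26A33, 34B24, 58K05.
\end{center}

\section{Introduction}

In an isoperimetric problem one extremizes an integral $\J(y)$ while a second
integral $\I(y)$ is held at a level $l$. The usual method is to solve the
Euler--Lagrange equation of $\J-\lambda\I$. It is justified when the solution
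is not an extremal for $\I$. In the remaining, abnormal, case one must use
$\lambda_0\J-\lambda\I$ and allow $\lambda_0=0$, so that the cost may
disappear from the necessary condition.

Building on Agrawal's Euler--Lagrange equation \cite{Agrawal}, Almeida,
Ferreira and Torres \cite{AFT} proved both rules for Riemann--Liouville
derivatives. They also covered integrals over a subinterval, a setting
studied in \cite{AKP}. The same pair of rules is available for Caputo
derivatives \cite{AMT} and for Lagrangians containing an indefinite integral
\cite{APT}. These results do not say for how many levels the second rule is
needed.

For a classical scalar constraint of class $C^k$ satisfying the strict
Legendre condition, the levels are few. The extremals leaving a given point
depend on one parameter, so their levels form a null set of dimension at most
$1/k$. Similar Morse--Sard theorems hold for functionals with Fredholm second
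variation, provided the smoothness is large compared with the nullity
\cite{FNSS,Pohozaev}. Without such assumptions there are the counterexamples
of Whitney \cite{Whitney} and Kupka \cite{Kupka}. For fractional problems with
$1/2<\alpha<1$, it is stated in \cite[Theorem~2]{KOM} that Sturm--Liouville
eigenvalues are simple, which would suggest that the classical picture
persists. Simplicity does hold for the fractional Laplacian on an interval
\cite{Kwasnicki}, although the nodal part of Sturm's theory can fail for
nonlocal Schr\"odinger operators \cite{AC}.

We show that the classical picture fails for every $\alpha\in(0,1)$ and every
finite smoothness. Our examples have one unknown function, use only the left
derivative, and have a constraint that is quadratic and strictly convex in
it. We know of no earlier examples of this kind. Two ideas are borrowed.
We obtain a multiple eigenvalue by steering a finite-dimensional quadratic
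form, as Colin de Verdi\`ere did for Laplacians in dimension at least three
\cite{CdV}. We produce critical values as sums over binary digits, as Kupka
did. The upper bounds against which we measure the examples come from general
arguments, in the line of \cite{BN,BT,Clarke,Pohozaev}.

Section~\ref{sec:pre} fixes the notation. In Section~\ref{sec:quad} we
construct a first eigenvalue of arbitrary multiplicity
(Theorem~\ref{thm:mult}). Section~\ref{sec:abn} contains the two $C^k$
examples (Theorems~\ref{thm:interval} and~\ref{thm:dido}).
Section~\ref{sec:upper} shows that the second one is optimal for every
Hausdorff gauge, and that neither can be made $C^\infty$. In
Section~\ref{sec:ext} we let the integrals start after the lower bound of
the derivative, and obtain $C^\infty$ examples for local maximizers
(Theorem~\ref{thm:ext}).

\section{Preliminaries of fractional calculus}
\label{sec:pre}

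We work on $[0,1]$. For $0<\alpha\le1$ denote the Riemann--Liouville
integrals by
$$
Tu(x)=\frac1{\Gamma(\alpha)}\int_0^x(x-t)^{\alpha-1}u(t)\,dt,\qquad
T^*u(x)=\frac1{\Gamma(\alpha)}\int_x^1(t-x)^{\alpha-1}u(t)\,dt .
$$
For $\alpha<1$ the corresponding derivatives are
$$
\DL y(x)=\frac1{\Gamma(1-\alpha)}\frac d{dx}\int_0^x\frac{y(t)\,dt}{(x-t)^\alpha},
\qquad
\DR y(x)=\frac{-1}{\Gamma(1-\alpha)}\frac d{dx}\int_x^1\frac{y(t)\,dt}{(t-x)^\alpha},
$$
and for $\alpha=1$ they are $y'$ and $-y'$.

We use the following standard facts \cite{SKM}. The operators $T$ and $T^*$
are adjoint in $L^2$. They map $L^r$ boundedly into $L^s$ when
$0\le1/r-1/s<\alpha$. For bounded $u$,
\begin{equation}\label{holder}
|Tu(x)-Tu(x')|\le3\|u\|_\infty|x-x'|^\alpha ,
\end{equation}
and likewise for $T^*$. For continuous $u$ we have $\DL Tu=u=\DR T^*u$.
Conversely, if $y$ and $u=\DL y$ are continuous and $y(0)=0$, then $y=Tu$.

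A \emph{gauge} is a continuous, strictly increasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$. The Hausdorff measure $\mathcal H^\omega$ is
defined with the sums $\sum_i\omega(\operatorname{diam}U_i)$, and we write
$\mathcal H^s$ when $\omega(r)=r^s$. The relevant condition on a gauge will be
\begin{equation}\label{test}
\int_0^1\frac{dr}{\sqrt r\,\omega(r)}<\infty .
\end{equation}
If $\omega(r)=\sqrt r\,\log^\gamma(1/r)$ near zero, it holds exactly when
$\gamma>1$.

\section{Main results}

The problem of \cite{AFT} is to extremize $\J$ subject to $\I(y)=l$, where
\begin{equation}\label{problem}
\J(y)=\int_A^BL(x,y,\DL y,{_x\mathcal D_1^\beta}y)\,dx,\qquad
\I(y)=\int_A^Bg(x,y,\DL y,{_x\mathcal D_1^\beta}y)\,dx ,
\end{equation}
$[A,B]\subset[0,1]$, and $L,g\in C^2$. A continuous function $y$ is
\emph{admissible} if $y(0)=y(1)=0$ and those derivatives which occur in the
problem are continuous on $[0,1]$. With the maximum norm of these
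derivatives, the admissible functions form a separable Banach space $X$, on
which $\J$ and $\I$ are $C^2$. Local extremizers are taken in this norm.

We call $y$ an \emph{extremal} for $\I$ if $\I'(y)=0$. Under the continuity
assumptions of \cite{AFT}, this is the Euler--Lagrange equation (a system, if
$[A,B]\ne[0,1]$). We call $g$ \emph{regular} if $g=g(x,y,u)$, where $u$
stands for $\DL y$, and $g_{uu}>0$. Whenever $g$ is regular, the right
derivative is understood to be absent from the problem.

\begin{defn}
A local extremizer is \emph{strictly abnormal} if it is an extremal for $\I$
but not for $\J$. We write $\mathcal C$ for the set of values of $\I$ at its
extremals, and $\mathcal A\subset\mathcal C$ for the set of its values at
strictly abnormal local extremizers.
\end{defn}

Thus the hypothesis of the normal multiplier rule can fail only at levels in
$\mathcal C$. Its conclusion, $\J'(y)=\lambda\I'(y)$, fails for some local
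extremizer exactly at the levels in $\mathcal A$.

In Sections~\ref{sec:quad} and~\ref{sec:abn} we take $[A,B]=[0,1]$ and
$0<\alpha<1$. We put $w=T^*1=(1-x)^\alpha/\Gamma(\alpha+1)$, so that
$\int_0^1Tv\,dx=\int_0^1wv\,dx$.

\subsection{The quadratic isoperimetric problem}
\label{sec:quad}

\begin{thm}\label{thm:mult}
Let $0<\alpha<1$ and $N\ge1$. There are $p,q\in C^\infty[0,1]$, with $p>0$,
such that the problem
$$
\int_0^1\bigl[p\,(\DL y)^2+qy^2\bigr]dx\longrightarrow\min,\qquad
\int_0^1y^2dx=1,\qquad y(0)=y(1)=0
$$
has minimum zero, and its minimizers form the unit sphere of an
$N$-dimensional space. Every function in this space satisfies
\begin{equation}\label{SL}
\DR\bigl(p\,\DL y\bigr)+qy=0\quad\text{on }[0,1].
\end{equation}
\end{thm}

We prove a more precise statement, which is needed later. The idea is to make
$p$ very small on a few short intervals. The derivative of $y$ can then carry
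a point mass on each of them at almost no cost. For $\alpha<1$ these masses
leave different tails in $y$, and a small potential placed further to the
right controls all their interactions.

\begin{lem}\label{lem:kernel}
Let $x_0=1$ and let $x_1,\dots,x_N$ be distinct points of $(2/3,1)$. There are
$p,q\in C^\infty[0,1]$, with $p>0$ and $\operatorname{supp}q\subset(1/3,1/2)$,
such that the form
$$
Q(v)=\int_0^1\bigl[pv^2+q(Tv)^2\bigr]dx,\qquad v\in L^2(0,1),
$$
has the following properties.
\begin{enumerate}
\item[(a)] The zero set $\K$ of $Q$ is a linear space, and
$Q(v)\ge c\operatorname{dist}_{L^2}(v,\K)^2$ for some $c>0$.
\item[(b)] Each $v\in\K$ is continuous, vanishes on $[1/2,1]$, and satisfies
$pv=-T^*(qTv)$ and $\int_0^1wv\,dx=0$.
\item[(c)] The map $v\mapsto(Tv(x_0),\dots,Tv(x_N))$ is an isomorphism of
$\K$ onto $\R^{N+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: independence of the tails.} Let $M=N+2$. On $[0,1/2]$ put
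$f_i(t)=(x_i-t)^{\alpha-1}/\Gamma(\alpha)$ for $0\le i\le N$, and
$f_{N+1}=w$. Continued analytically to the upper half-plane, $f_0,\dots,f_N$
blow up at distinct real points, and $f_{N+1}$ at none. So these $M$
functions are linearly independent on $(0,1/4)$. Choose
$a_1,\dots,a_M\in(0,1/4)$ such that the matrix $(f_i(a_j))$ is invertible.

Let $U=(1/3,1/2)$ and $\varphi_j(x)=(x-a_j)^{\alpha-1}/\Gamma(\alpha)$. We
claim that the products $\varphi_i\varphi_j$, $i\le j$, are linearly
independent on $U$. Suppose that $\sum c_{ij}\varphi_i\varphi_j=0$ with
$(c_{ij})$ symmetric. Continue this identity through the upper half-plane to
a neighborhood of $a_i$. It shows that
$$
c_{ii}\varphi_i^2+2\varphi_i\sum_{j\ne i}c_{ij}\varphi_j
$$
is holomorphic at $a_i$. The growth at $a_i$ forces $c_{ii}=0$. A turn around
$a_i$ multiplies $\varphi_i$ by a factor different from $1$, because $\alpha$
is not an integer. Hence $\sum_{j\ne i}c_{ij}\varphi_j=0$. Since the
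$\varphi_j$ blow up at distinct points, all $c_{ij}$ vanish, as claimed.

It follows that there is a linear map $\theta\mapsto q_\theta$, from
symmetric $M\times M$ matrices to $C_c^\infty(U)$, such that
$\int q_\theta\varphi_i\varphi_j\,dx=\theta_{ij}$.

\emph{Step 2: the weight.} For small $\varepsilon>0$ the intervals
$J_j=[a_j,a_j+\varepsilon]$ are disjoint and lie in $(0,1/4)$. Choose a
smooth $p>0$, equal to $1$ outside them, with
$\int_{J_j}dx/p=1/\varepsilon$. Give $L^2(0,1)$ the equivalent norm
$\|v\|_*^2=\int pv^2dx$. In this step and the next, constants are independent
of $\varepsilon$ and $\theta$.

The functions $e_j=\varepsilon\mathbf 1_{J_j}/p$ are probability densities,
and $\langle e_i,e_j\rangle_*=\varepsilon\delta_{ij}$. Their orthogonal
complement is
$$
Z=\Bigl\{z:\int_{J_j}z\,dx=0\text{ for all }j\Bigr\}.
$$
For $z\in Z$ and $f\in C^1(J_j)$, the Cauchy--Schwarz inequality gives
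$$
\Bigl|\int_{J_j}fz\,dt\Bigr|\le\varepsilon\|f'\|_\infty\int_{J_j}|z|\,dt
\le\sqrt\varepsilon\,\|f'\|_\infty\|z\|_* .
$$
Apply this to $f_i$, and to $t\mapsto(x-t)^{\alpha-1}$ with $x\in U$. Outside
the intervals use $p=1$ and the boundedness of $T$ in $L^2$. We obtain
\begin{equation}\label{Zbounds}
\|Tz\|_{L^2(U)}+\Bigl|\int_0^{1/2}f_iz\,dt\Bigr|\le C\|z\|_*,\qquad z\in Z .
\end{equation}
Moreover, $Te_j=\varphi_j+O(\varepsilon)$ uniformly on $U$, and
$\int f_ie_j\,dt=f_i(a_j)+O(\varepsilon)$.

\emph{Step 3: the potential.} Let $Q_\theta$ be the form with coefficients
$p$ and $q_\theta$, where $|\theta|\le\sqrt\varepsilon$. We use the same
letter for the associated bilinear form. By \eqref{Zbounds}, for small
$\varepsilon$ and all $z\in Z$,
$$
Q_\theta(z)\ge\tfrac12\|z\|_*^2,\qquad
|Q_\theta(e_j,z)|\le C\sqrt\varepsilon\,\|z\|_* .
$$
By the Lax--Milgram lemma there is a unique $z_j\in Z$ such that
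$v_j=e_j+z_j$ is $Q_\theta$-orthogonal to $Z$. It depends continuously on
$\theta$, and $\|z_j\|_*\le C\sqrt\varepsilon$. A function $z$ supported in
$[1/2,1]$ belongs to $Z$ and has $Tz=0$ on $U$. Testing with such functions
shows that $v_j=0$ on $[1/2,1]$. We have
\begin{align*}
H_{ij}(\theta)&:=Q_\theta(v_i,v_j)=Q_\theta(e_i,e_j)+Q_\theta(e_i,z_j)
=\theta_{ij}+O(\varepsilon),\\
F_{ij}(\theta)&:=\int_0^{1/2}f_iv_j\,dt=f_i(a_j)+O(\sqrt\varepsilon).
\end{align*}
For small $\varepsilon$ the matrix $F(\theta)$ is invertible. Its entries are
$Tv_j(x_i)$ for $i\le N$, and its last row is the vector $\gamma(\theta)$
with $\gamma_j=\int wv_j\,dx$.

The continuous map
$\theta\mapsto\theta-H(\theta)+\varepsilon\,\gamma(\theta)\otimes\gamma(\theta)$
is $O(\varepsilon)$. For small $\varepsilon$ it therefore sends the ball
$|\theta|\le\sqrt\varepsilon$ into itself. By Brouwer's theorem there is
$\theta$ with $H(\theta)=\varepsilon\,\gamma\otimes\gamma$. Fix this
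$\varepsilon$ and this $\theta$, and put $q=q_\theta$.

\emph{Step 4: conclusion.} Every $v\in L^2$ is uniquely of the form
$\sum b_jv_j+z$ with $b\in\R^M$ and $z\in Z$, and then
$$
Q(v)=\varepsilon(\gamma\cdot b)^2+Q(z)
\ge\varepsilon(\gamma\cdot b)^2+\tfrac12\|z\|_*^2 .
$$
This proves (a), with $\K=\{\sum b_jv_j:\gamma\cdot b=0\}$. In particular
$\int wv\,dx=0$ on $\K$. Since $Q\ge0$, each $v\in\K$ satisfies
$Q(v,\cdot)=0$, that is, $pv=-T^*(qTv)$. Iterating this equation finitely
many times shows that $v$ is bounded, and then continuous. This proves (b).
Finally, (c) follows from the invertibility of $F(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
The cost is $Q(\DL y)\ge0$. It vanishes exactly on the space
$\{Tv:v\in\K,\ Tv(1)=0\}$, which has dimension $N$ by (c) and consists of
admissible functions by (b). Applying $\DR$ to $pv=-T^*(qTv)$ gives
\eqref{SL}.
\end{proof}

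\begin{rem}
Here $y(0)=0$ and $p\,\DL y$ vanishes at $1$. So both derivatives in
\eqref{SL} agree with the Caputo derivatives used in \cite{KOM}. For
$1/2<\alpha<1$ the hypotheses of \cite[Theorem~2]{KOM} hold, with weight $1$.
Its assertion that eigenfunctions are unique up to a constant factor is
therefore false, and no bound on the multiplicity can replace it. Our example
does not affect the existence assertion of that theorem.
\end{rem}

\subsection{Problems with many abnormal levels}
\label{sec:abn}

Fix an integer $k\ge2$ and an integer $N\ge4(k+1)/\alpha$, and take $x_i$,
$p$, $q$ from Lemma~\ref{lem:kernel}. The values $y(x_1),\dots,y(x_N)$ can now
be varied at no cost. We store a binary sequence in their digits, and add
terms to the Lagrangian that read it.

Let $\sigma:\R\to[0,1]$ be smooth and $1$-periodic, with $\sigma=0$ on
$[-\frac15,\frac15]$ and $\sigma=1$ on $[\frac3{10},\frac7{10}]$. Note that
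$\|\sigma'\|_\infty\ge10$. Write each $n\ge1$ as $n=mN+i$, with $m\ge0$ and
$1\le i\le N$, and put
\begin{equation}\label{scales}
\xi_n=4^m,\qquad \sigma_n(y)=\sigma(\xi_ny),\qquad
\delta_n=\delta\,\xi_n^{-1/\alpha},\qquad U_n=[x_i-\delta_n,x_i+\delta_n].
\end{equation}
The number $\delta\in(0,1)$ will be small, and in particular
$U_n\subset(1/2,1)$. Let $\chi_n$ be a smooth probability density supported
in $U_n$, obtained by translating and rescaling a fixed one. By the choice of
$N$,
\begin{equation}\label{Ck}
\|\chi_n(x)\sigma_n(y)\|_{C^k}+\|\chi_n(x)\sigma_n(y)^2\|_{C^k}
+\xi_n^2\|\chi_n\|_\infty\le C\delta_n^{-k-1}\le C_\delta\,2^{n/2}.
\end{equation}

Given a smooth function $\Theta\ge0$ and two sequences with
\begin{equation}\label{seq}
0\le s_n\le\kappa2^{-n},\qquad 0\le\ell_n\le\kappa2^{-n},
\end{equation}
define
\begin{equation}\label{g}
\begin{aligned}
\psi(x,y)&=\sum_ns_n\frac{\chi_n(x)}{w(x)}\,\sigma_n(y),\\
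P(x,y)&=\Theta(y)+\sum_n2^{-n}\chi_n(x)\,\sigma_n(y)\bigl(1-\sigma_n(y)\bigr),\\
g(x,y,u)&=p(x)\bigl(u-\psi(x,y)\bigr)^2+q(x)y^2+P(x,y)
+\sum_n\ell_n\chi_n(x)\sigma_n(y).
\end{aligned}
\end{equation}
By \eqref{Ck}, $g$ is a regular Lagrangian of class $C^k$.

For an admissible $y$ put
$$
v=\DL y-\psi(\cdot,y),\qquad
\tau_n=\int\chi_n\,\sigma_n(y)\,dx,\qquad
E(y)=Q(v)+\int_0^1P(x,y)\,dx\ge0 .
$$
Since $\psi=0$ for $x\le1/2$, we have $Tv=y$ on the support of $q$. Hence the
constraint and the area $\J(y)=\int_0^1y\,dx$ can be written as
\begin{equation}\label{split}
\I(y)=E(y)+\sum_n\ell_n\tau_n,\qquad
\J(y)=\int_0^1wv\,dx+\sum_ns_n\tau_n .
\end{equation}
For a sequence $d=(d_n)_{n\ge1}$ of zeros and ones, let
$\Lambda(d)=\sum\ell_nd_n$ and $S(d)=\sum s_nd_n$.

\begin{lem}\label{lem:code}
One can choose $\Theta$, $\delta$, $\kappa\in(0,1]$ and $C_*$ so that the
following holds for all sequences satisfying \eqref{seq}.
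\begin{enumerate}
\item[(i)] For each $d$ there is an admissible $y_d$ with $E(y_d)=0$,
$\I(y_d)=\Lambda(d)$ and $\J(y_d)=S(d)$.
\item[(ii)] If $E(y)=0$, then $y$ is an extremal for $\I$. Along $y$ the
function $\DR g_u$ is continuous, and $g_y+\DR g_u=0$ on $[0,1]$.
\item[(iii)] If $y$ is admissible and $\I(y)\le1$, then for some $d$
$$
\I(y)\ge\Lambda(d)+\tfrac12E(y),\qquad \J(y)\le S(d)+C_*\sqrt{E(y)} .
$$
\end{enumerate}
\end{lem}

\begin{proof}
We choose $\Theta$, then $\delta$, then $\kappa$. The last choice will ensure
that
\begin{equation}\label{kappa}
\kappa\sum_n2^{-n}\|\chi_n/w\|_\infty\le1,
\end{equation}
so we may use $|\psi|\le1$ from the start.

By Lemma~\ref{lem:kernel}(c) there is $R$ with the following property. If $u$
differs from an element of $\K$ by at most $1$ in the maximum norm, and
$|Tu(x_i)|\le1$ for $0\le i\le N$, then $\|u\|_\infty\le R$. Choose $\Theta$
equal to zero on $[-3R,3R]$ and to $y^2$ for large $|y|$.

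Suppose that $E(y)\le1$. Then $\|y\|_{L^2}$ is bounded, because of $\Theta$.
By Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{decomp}
v=\bar v+z,\qquad \bar v\in\K,\qquad \|z\|_{L^2}^2\le E(y)/c .
\end{equation}
Thus $T\bar v=y-T\psi(\cdot,y)-Tz$ is bounded in $L^2$. As $T$ is injective on
the finite-dimensional space $\K$, we get $\|\bar v\|_\infty\le C_0$. Here
$C_0$ is independent of $\delta$ and $\kappa$, and we may assume $C_0\ge R$.
Fix $\delta$ so small that
\begin{equation}\label{delta}
3(C_0+1)\|\sigma'\|_\infty\,\delta^\alpha\le\tfrac18 .
\end{equation}

(i) Put $\psi_d=\sum s_nd_n\chi_n/w$ and
$t_i=\frac12\sum_{m\ge0}4^{-m}d_{mN+i}\in[0,\frac23]$. Choose $v_d\in\K$ so
that $y_d=T(v_d+\psi_d)$ satisfies $y_d(1)=0$ and $y_d(x_i)=t_i$ for
$1\le i\le N$. Then $\|\DL y_d\|_\infty\le R$, so $\Theta(y_d)=0$. For
$n=mN+i$ we have
$$
\xi_ny_d(x_i)\in\tfrac12d_n+[0,\tfrac16]+\mathbb Z .
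$$
By \eqref{holder} and \eqref{delta}, on $U_n$ the function $\xi_ny_d$ differs
from this value by at most $3R\delta^\alpha<1/30$. Therefore
$\sigma_n(y_d)=d_n$ on $U_n$. It follows that $\psi(\cdot,y_d)=\psi_d$,
$v=v_d$, $P(\cdot,y_d)=0$ and $\tau_n=d_n$. Now use \eqref{split} and
$\int wv_d\,dx=0$.

(ii) If $E(y)=0$, then $v\in\K$ and $P(x,y(x))=0$ for all $x$. So $\Theta$
takes its minimum value at $y(x)$, and $\sigma_n$ takes an extreme value at
$y(x)$ whenever $\chi_n(x)>0$. Hence $\Theta'(y)=0$ and
$\chi_n\sigma_n'(y)=0$. Along $y$ this leaves $g_y=2qy$ and
$g_u=2pv=-T^*g_y$, which proves (ii).

(iii) By \eqref{split}, $E(y)\le1$. Using \eqref{decomp}, write $y=h+Tz$ with
$h=T(\bar v+\psi(\cdot,y))$. Let $d_n\in\{0,1\}$ be nearest to
$\sigma_n(h(x_i))$. By \eqref{holder} and \eqref{delta},
$|\sigma_n(h)-d_n|\le5/8$ on $U_n$. So at each point of $U_n$, either
$|\sigma_n(y)-d_n|\le3/4$ or $\xi_n\|\sigma'\|_\infty|Tz|\ge1/8$. In both
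cases
\begin{equation}\label{round}
|\sigma_n(y)-d_n|\le4\sigma_n(y)\bigl(1-\sigma_n(y)\bigr)
+64\|\sigma'\|_\infty^2\,\xi_n^2\,(Tz)^2 .
\end{equation}
Multiply by $2^{-n}\chi_n$, integrate and sum. By \eqref{Ck} and
\eqref{decomp},
$$
\sum_n2^{-n}|\tau_n-d_n|\le C_1E(y),
$$
with $C_1$ independent of $\kappa$. Fix $\kappa\le1$ satisfying \eqref{kappa}
and $\kappa C_1\le1/2$. The two sums in \eqref{split} then differ from
$\Lambda(d)$ and $S(d)$ by at most $E(y)/2$. Finally,
$|\int wv\,dx|=|\int wz\,dx|\le C\sqrt{E(y)}$ and $E(y)\le\sqrt{E(y)}$.
\end{proof}

Our first application shows that the hypothesis of the normal rule in
\cite{AFT} can fail at every level of an interval.

\begin{thm}\label{thm:interval}
Let $0<\alpha<1$ and $2\le k<\infty$. There are $\kappa>0$, a positive
$p\in C^\infty[0,1]$ and $W_0,W\in C^k([0,1]\times\R)$ such that the problem
on $[0,1]$ with
$$
L=p(x)u^2+W_0(x,y),\qquad g=p(x)u^2+W(x,y)
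$$
has a global minimizer for every $l\in[0,\kappa]$, and all these minimizers
are extremals for $\I$. In particular $[0,\kappa]\subset\mathcal C$.
\end{thm}

\begin{proof}
Take $s_n=0$ and $\ell_n=\kappa2^{-n}$, so that $\psi=0$. Use $E$ as the
cost, that is, $W_0=qy^2+P$. Each $l\in[0,\kappa]$ equals $\Lambda(d)$ for
some $d$. By Lemma~\ref{lem:code}(i) the minimum at this level is attained
and equals zero. Every minimizer is then an extremal for $\I$, by (ii).
\end{proof}

These minimizers still satisfy the conclusion of the normal rule, with
$\lambda=0$. In the next example, a problem of Dido type, the conclusion
fails too.

\begin{thm}\label{thm:dido}
Let $0<\alpha<1$ and $2\le k<\infty$, and let $\omega$ be a gauge satisfying
\eqref{test}. There are a positive $p\in C^\infty[0,1]$, functions
$\psi,W\in C^k([0,1]\times\R)$ and a compact set $K$ with
$\mathcal H^\omega(K)>0$ such that, for every $l\in K$, the problem
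$$
\begin{gathered}
\int_0^1y\,dx\longrightarrow\max,\qquad y(0)=y(1)=0,\\
\int_0^1\Bigl[p(x)\bigl(\DL y-\psi(x,y)\bigr)^2+W(x,y)\Bigr]dx=l
\end{gathered}
$$
has a global maximizer, and all its global maximizers are strictly abnormal.
In particular, $K$ can have Hausdorff dimension at least $1/2$.
\end{thm}

\begin{proof}
We may assume $\omega(1)=1$. Define $r_n\in(0,1)$ by $\omega(r_n)=2^{-n}$.
Then
$$
\Sigma:=\sum_n2^n\sqrt{r_n}
=\frac12\int_0^1\sum_{n:\,r<r_n}2^n\,\frac{dr}{\sqrt r}
\le\int_0^1\frac{dr}{\sqrt r\,\omega(r)}<\infty .
$$
Let $\mu=\kappa/\Sigma$, and choose $\mu_1\in(0,\mu]$ with
$C_*\sqrt{2\mu_1}<\mu$. Put $\nu_n(d)=d_n+\sum_{j<n}2^{n-1-j}d_j$. We define
$s_j$ and $\ell_j$ as the coefficients of $d_j$ in
$$
S(d)=\mu\sum_n\nu_n(d)\sqrt{r_n},\qquad
\Lambda(d)=\mu_1\sum_n\nu_n(d)\,r_n .
$$
Then $0\le\ell_j\le s_j\le\mu\Sigma2^{-j}$, so \eqref{seq} holds.

Let $d$ precede $d^*$ in the lexicographic order, with the first difference
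at place $j$. The integers $\Delta_n=\nu_n(d^*)-\nu_n(d)$ vanish for $n<j$,
and $\Delta_j=1$. For $n>j$,
$$
\Delta_n\ge2^{n-1-j}-\sum_{j<i<n}2^{n-1-i}-1=0 .
$$
Consequently
\begin{equation}\label{sep}
\Lambda(d^*)-\Lambda(d)\ge\mu_1r_j>0
\end{equation}
and
\begin{equation}\label{gain}
S(d^*)-S(d)=\mu\sum_n\Delta_n\sqrt{r_n}
\ge\mu\Bigl(\sum_n\Delta_nr_n\Bigr)^{1/2}
>C_*\sqrt{2\bigl(\Lambda(d^*)-\Lambda(d)\bigr)} .
\end{equation}

Now fix $d^*$, and let $y$ be admissible with $\I(y)=\Lambda(d^*)\le1$. Take
$d$ from Lemma~\ref{lem:code}(iii). Then
$0\le E(y)\le2(\Lambda(d^*)-\Lambda(d))$, so $d$ precedes or equals $d^*$. In
the first case \eqref{gain} gives $\J(y)<S(d^*)$. In the second, $E(y)=0$ and
$\J(y)\le S(d^*)$. Hence $y_{d^*}$ is a global maximizer, and every global
maximizer has $E(y)=0$. It is an extremal for $\I$ by
Lemma~\ref{lem:code}(ii). The area has no extremals, so it is strictly
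abnormal.

Divide $g$ by $\mu_1$. The levels just found become the points of the compact
set $K=\{\Lambda(d)/\mu_1\}$. Give $K$ the image of the measure under which
the $d_n$ are independent fair bits. By \eqref{sep}, the points of $K$ in a
set of diameter $\rho\in[r_{n+1},r_n)$ share their first $n$ digits. Such a
set has measure at most $2^{-n}=2\omega(r_{n+1})\le2\omega(\rho)$. Therefore
$\mathcal H^\omega(K)\ge1/2$. For the last assertion take
$\omega(r)=\sqrt r\,\log^2(1/r)$ near zero.
\end{proof}

\subsection{Optimality of the examples}
\label{sec:upper}

Condition \eqref{test} cannot be weakened, even if the Legendre condition is
dropped and both derivatives are allowed. The next proposition is a
quantitative form, for one equality constraint, of Clarke's principle that
most problems are normal \cite{Clarke}. Its proof uses nothing fractional.
The use of gap sums goes back to \cite{BT} and, for critical values, is found
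in \cite{BN}.

\begin{prop}\label{prop:upper}
For every problem \eqref{problem} with $L,g\in C^2$, and every gauge for
which \eqref{test} fails, $\mathcal H^\omega(\mathcal A)=0$. In particular
$\mathcal H^{1/2}(\mathcal A)=0$.
\end{prop}

\begin{proof}
It suffices to treat minimizers. Suppose that $j=\J'(y_0)\ne0$, and choose
$h$ with $j(h)=1$. The map $y\mapsto y+(\J(y)-j(y))h$ is a $C^2$ chart near
$y_0$ in which $\J$ becomes $j$. By separability we may work in one such
chart, and assume that $\I''$ is bounded there.

Let $y$ be a strictly abnormal local minimizer. There is an open ball
$\Omega$, with rational radius $\rho$ and center $z$ in a fixed countable
dense set, such that $y$ minimizes $j$ on $\Omega\cap\{\I=\I(y)\}$ and
$\|y-z\|<\rho/(1+2\|j\|\|h\|)$. On the convex set $\Omega\cap\{j<j(y)\}$ the
function $\I-\I(y)$ has no zero, and so has constant sign. Grouping the
minimizers by the ball and the sign gives countably many classes. Let $Y$ be
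one of them. Changing the sign of $\I$ if necessary, we have
$$
\I\ge\I(y)\quad\text{on }\Omega\cap\{j\le j(y)\},\qquad y\in Y .
$$
If $y,y'\in Y$ and $\I(y)<\I(y')$, this forces $t=j(y)-j(y')>0$. Moreover
$y-th\in\Omega$ and $j(y-th)=j(y')$. Since $\I'(y)=0$,
$$
\I(y')\le\I(y-th)\le\I(y)+Ct^2 .
$$
As $j$ is bounded on $\Omega$, it follows that
\begin{equation}\label{chain}
\sum_i\sqrt{l_{i+1}-l_i}\le C'
\end{equation}
for every finite increasing sequence in $\I(Y)$, and hence in its closure $K$.

The set $K$ is compact. Cutting it into $n$ parts of equal Lebesgue measure,
we get $\sqrt{n|K|}\le C'$ from \eqref{chain}, so $|K|=0$. The lengths $G_i$
of its bounded complementary intervals satisfy $\sum\sqrt{G_i}\le C'$. Let
$M(r)$ be the number of intervals $[mr,(m+1)r)$, $m\in\mathbb Z$, that meet
$K$. They lie in the $r$-neighborhood of $K$, so
$rM(r)\le2r+\sum_i\min(G_i,2r)$. Therefore
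$$
\int_0^1M(r)\frac{dr}{\sqrt r}\le4+4\sqrt2\sum_i\sqrt{G_i}<\infty .
$$
If $\mathcal H^\omega(K)>0$, then $\liminf_{r\to0}M(r)\omega(r)>0$, and
\eqref{test} follows.
\end{proof}

So for every $\alpha\in(0,1)$ and every finite $k\ge2$, some problem with a
regular $C^k$ constraint has $\mathcal H^\omega(\mathcal A)>0$ if and only if
\eqref{test} holds. The next result explains the assumptions $\alpha<1$ and
$k<\infty$. It is the standard Fredholm reduction \cite{FNSS,Pohozaev}, which
we verify for the present class of functions.

\begin{prop}\label{prop:fredholm}
Let $[A,B]=[0,1]$ and let $g\in C^k$, $k\ge2$, be regular. If $\alpha=1$ and
$k<\infty$, then $\mathcal H^{1/k}(\mathcal C)=0$. If $0<\alpha\le1$ and
$k=\infty$, then $\mathcal C$ has Hausdorff dimension zero.
\end{prop}

\begin{proof}
Regard $\I$ as a function of $u=\DL y\in C[0,1]$. Its $L^2$ gradient
$G(u)=g_u+T^*g_y$ is a $C^{k-1}$ map of $C[0,1]$ into itself. At an extremal,
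$G(u)$ annihilates all $\eta$ with $T\eta(1)=0$, so it is a multiple of
$(1-x)^{\alpha-1}$. For $\alpha<1$ this forces $G(u)=0$, and we put
$V=C[0,1]$ and $\Pi=\mathrm{id}$. For $\alpha=1$, let $\Pi$ subtract the mean
value, and put $V=\Pi C[0,1]$. In both cases extremals are zeros of
$\Pi G:V\to V$.

Let $H$ be the derivative of this map at a zero $u_0$. It is the compression
to $V$ of multiplication by $g_{uu}>0$, plus a compact operator. Thus $H$ is
Fredholm of index zero. It is symmetric in $L^2$, so
$V=\ker H\oplus\operatorname{ran}H$, and the sum is orthogonal. By the
implicit function theorem, the component of $\Pi G$ in $\operatorname{ran}H$
vanishes near $u_0$ exactly on a $C^{k-1}$ graph $u(t)=u_0+t+z(t)$, with
$t\in\ker H$ and $z(t)\in\operatorname{ran}H$. The function $f(t)=\I(u(t))$
satisfies $f'(t)\eta=\int G(u(t))\eta\,dx$. So $f\in C^k$, and extremals near
$u_0$ are critical points of $f$.

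The critical values of a $C^k$ function of $n\ge1$ variables have
$\mathcal H^{n/k}$ measure zero \cite[3.4.3]{Federer}. If $n=0$ there is one
value. Here $n=\dim\ker H$ is finite. For $\alpha=1$ it is at most one, since
a solution of the Jacobi equation vanishing at $0$ is determined by its
initial slope. Countably many neighborhoods cover the extremals, and both
claims follow.
\end{proof}

\subsection{An extension}
\label{sec:ext}

We now let $A>0$, as in \cite{AKP} and \cite[Section~3.2]{AFT}. The
derivative of $y$ on $[0,A]$ is then free of cost. It supplies infinitely
many places in which to store digits, and the $C^\infty$ part of
Proposition~\ref{prop:fredholm} fails.

\begin{thm}\label{thm:ext}
Let $0<\alpha<1$ and $0<A<B\le1$. Let $w\in C^\infty[A,B]$ be any function
that is not identically zero, and put $\J(y)=\int_A^Bw\,\DL y\,dx$. For every
gauge satisfying \eqref{test} there is a regular $g\in C^\infty$, with
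$g_{uu}$ constant, such that the levels of strictly abnormal local maximizers
(in the norm of $X$) contain a compact set of positive $\mathcal H^\omega$
measure. There is also $W\in C^\infty$ such that $\mathcal C$ contains an
interval for $g=u^2+W(x,y)$.
\end{thm}

\begin{proof}
Put $x_0=1$, and choose distinct points $x_1,x_2,\dots$ in a compact
subinterval of $(A,B)$ on which $w\ne0$. The functions $(x_i-t)^{\alpha-1}$
are linearly independent on $(0,A)$. So for each $i\ge0$ there is
$v_i\in C_c^\infty(0,A)$ with
$$
Tv_i(x_i)=1,\qquad Tv_i(x_j)=0\quad\text{for }0\le j<i .
$$
Choose $b_i\ge4^i$ with $\sum_{i\ge1}\|v_i\|_\infty/b_i\le1$. Number the
pairs $(i,m)$, $i\ge1$, $m\ge0$, by $n=1,2,\dots$ so that $\xi_n=4^mb_i$ is
nondecreasing. Counting only the pairs with $i\le N$ gives
$n\ge N\log_4\xi_n-C_N$ for every $N$. Hence $\log\xi_n=o(n)$.

Use these $\xi_n$ in \eqref{scales}, with $\delta$ so small that all $U_n$ lie
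in a compact subinterval of $(A,B)$ where $w\ne0$. Define $g$ by \eqref{g},
with the present $w$ and with $p=1$, $q=0$, $\Theta=0$. Now \eqref{Ck} holds
for every $k$, so $g\in C^\infty$. Put
$E(y)=\int_A^B[v^2+P(x,y)]\,dx$. Then \eqref{split} holds with the integral
taken over $[A,B]$. Let $C_0=2+3\|v_0\|_\infty$. Take $\delta$ satisfying
\eqref{delta}, and then $\kappa\le1/8$ satisfying \eqref{kappa}. We check the
three parts of Lemma~\ref{lem:code}.

For (i), let $\psi_d=\sum s_nd_n\chi_n/w$ as before, and put
$$
y_d=T\Bigl(\psi_d+\sum_{i\ge0}c_iv_i\Bigr),\qquad c_0=-T\psi_d(1).
$$
Choose $c_i\in[0,1/b_i)$ successively for $i=1,2,\dots$ so that
$$
b_i\,y_d(x_i)\equiv\tfrac12\sum_{m\ge0}4^{-m}d_{n(i,m)}\pmod 1 .
$$
This is possible because later terms do not change $y_d(x_i)$. The series
converges uniformly, $y_d(1)=0$, and $\|\DL y_d\|_\infty\le C_0$. As before,
$\sigma_n(y_d)=d_n$ on $U_n$. Thus $v=0$ and $P(\cdot,y_d)=0$ on $[A,B]$,
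which gives (i).

For (ii), $E(y)=0$ now implies $g_y=g_u=0$ along $y$ on $[A,B]$, so
$\I'(y)=0$.

Part (iii) holds for those $y$ with $\|\DL y\|_\infty\le C_0+1$. Indeed, for
them we may take $h=y$ in its proof, so that \eqref{round} holds without the
last term. This gives $C_1=4$, while
$|\int_A^Bwv\,dx|\le\|w\|_{L^2}\sqrt{E(y)}$.

The proof of Theorem~\ref{thm:dido} now shows that each $y_d$ maximizes $\J$
at its level within the ball $\|\DL y\|_\infty\le C_0+1$, which is a
neighborhood of $y_d$. It gives the same estimate for the set of levels. The
linear functional $\J$ is nonzero on $X$, because adding a multiple of $v_0$
to $\DL y$ restores the condition $y(1)=0$ without changing $\J$. So $y_d$ is
strictly abnormal. For the last assertion take $s_n=0$ and
$\ell_n=\kappa2^{-n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agrawal}
O. P. Agrawal, Formulation of Euler--Lagrange equations for fractional
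variational problems, J. Math. Anal. Appl. 272 (2002), 368--379.

\bibitem{AFT}
R. Almeida, R. A. C. Ferreira and D. F. M. Torres, Isoperimetric problems of
the calculus of variations with fractional derivatives, Acta Math. Sci.
Ser. B 32 (2012), 619--630; arXiv:1105.2078.

\bibitem{AMT}
R. Almeida, A. B. Malinowska and D. F. M. Torres, Fractional Euler--Lagrange
differential equations via Caputo derivatives, arXiv:1109.0658.

\bibitem{APT}
R. Almeida, S. Pooseh and D. F. M. Torres, Fractional variational problems
depending on indefinite integrals, arXiv:1102.3360.

\bibitem{AC}
B. Andrews and S. Chen, Counterexample to the second eigenfunction having one
zero for a non-local Schr\"odinger operator, arXiv:2507.19016.

\bibitem{AKP}
T. M. Atanackovi\'c, S. Konjik and S. Pilipovi\'c, Variational problems with
fractional derivatives: Euler--Lagrange equations, J. Phys. A 41 (2008),
095201.

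\bibitem{BN}
S. M. Bates and A. Norton, On sets of critical values in the real line,
Duke Math. J. 83 (1996), 399--413.

\bibitem{BT}
A. S. Besicovitch and S. J. Taylor, On the complementary intervals of a
linear closed set of zero Lebesgue measure, J. London Math. Soc. 29 (1954),
449--459.

\bibitem{Clarke}
F. H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1
(1976), 165--174.

\bibitem{CdV}
Y. Colin de Verdi\`ere, Sur la multiplicit\'e de la premi\`ere valeur propre
non nulle du Laplacien, Comment. Math. Helv. 61 (1986), 254--270.

\bibitem{Federer}
H. Federer, \emph{Geometric Measure Theory}, Springer, New York, 1969.

\bibitem{FNSS}
S. Fu\v c\'{\i}k, J. Ne\v cas, J. Sou\v cek and V. Sou\v cek, \emph{Spectral
Analysis of Nonlinear Operators}, Lecture Notes in Math. 346, Springer,
Berlin, 1973.

\bibitem{KOM}
M. Klimek, T. Odzijewicz and A. B. Malinowska, Variational methods for the
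fractional Sturm--Liouville problem, J. Math. Anal. Appl. 416 (2014),
402--426. Statements are quoted from arXiv:1304.6258.

\bibitem{Kupka}
I. Kupka, Counterexample to the Morse--Sard theorem in the case of
infinite-dimensional manifolds, Proc. Amer. Math. Soc. 16 (1965), 954--957.

\bibitem{Kwasnicki}
M. Kwa\'snicki, Simplicity of eigenvalues of the fractional Laplace operator
in an interval, arXiv:2311.00713.

\bibitem{Pohozaev}
S. I. Poho\v zaev, The set of critical values of a functional, Mat. Sb. 75
(1968), 106--111.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and
Derivatives}, Gordon and Breach, Yverdon, 1993.

\bibitem{Whitney}
H. Whitney, A function not constant on a connected set of critical points,
Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}

\end{document}
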